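# One-Shot CFTP without the Normal cdf; a Phase Transition and its Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The "pure" algorithm of Beskos and Roberts draws exactly from a truncated Gaussian density without evaluating the normal cdf. We ask what this costs in high dimension $d$. Let the precision matrix be $I-cP$, where $P$ is symmetric and stochastic, with zero diagonal and entries at most $1/\Delta$, and let $\Delta/\log d\to\infty$. On the positive orthant, $O(\log d)$ Gibbs sweeps per draw suffice when $c<c_*=0.7054\ldots$. When $c_*<c<1$, every tuning of the block length needs exponentially many sweeps in $\Delta$. For equicorrelated targets on the orthant this is exponential in $d$, and below $c_*$ we locate a cutoff. One of the original benchmarks lies in the slow phase. A monotone coupler, also free of the cdf, removes the transition.

**Keywords:** One-Shot coupling; bounding paths; truncated Gaussian densities; phase transition; cutoff.

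**AMS Subject Classification:** Primary: 65C40, Secondary: 60J22.

## 1 Introduction

Coupling from the past (Propp and Wilson, 1996) has to follow the paths of a Markov chain from all starting points at once. If the update is not monotone, the usual remedy is to enclose them between bounding paths (Häggström and Nelander, 1998; Møller, 1999; Huber, 2004).

Beskos and Roberts (2005), henceforth BR, give two Perfect Simulation algorithms for Gaussian densities restricted to a rectangle. Both combine One-Shot coupling (Roberts and Rosenthal, 2002) with the Read-Once protocol (Wilson, 2000). The *case-specific* algorithm obtains monotone updates from the standard normal cdf $\Phi$. The *pure* algorithm uses rejection sampling and bounding paths instead, and serves as a template for families with no usable cdf.

In Table 3 of BR the two behave alike, except at the strongest correlation. There, as $d$ goes from 10 to 100, the sweeps per block rise from 6 to 8 for the first algorithm and from 11 to 200 for the second. What causes this, and is it the price of doing without $\Phi$?

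We consider the densities

$$\pi(\mathbf x)\propto\exp\{-\tfrac12\mathbf x^\top Q\mathbf x\}\,\mathbb I_{[0,b]^d}(\mathbf x),\qquad Q=I-cP,\tag{1}$$

for fixed $0<c<1$ and $0<b\le\infty$. The matrix $P$ is symmetric and stochastic, with $P_{ii}=0$ and $P_{ij}\le1/\Delta$. Limits are taken as $d\to\infty$ with $\Delta/\log d\to\infty$. The *equicorrelated* case is $P_{ij}=1/(d-1)$ for $i\ne j$. With $b=10$ it is the benchmark of BR.

Let $g(\mu)$ and $v(\mu)=g'(\mu)$ be the mean and variance of $\mathcal N(\mu,1)$ restricted to $[0,b]$. Since $0<v\le1$, the equation $\mu_*=c\,g(\mu_*)$ has a unique solution. Our results depend on

$$\sigma=c\,\{2-v(\mu_*)\}.\tag{2}$$

Truncation makes $v$ smaller than 1. A monotone update gains from this, as it multiplies a short interval on average by $v$. The rejection update loses the same amount and multiplies it by $2-v$. We show that the pure algorithm is exponentially slow whenever $\sigma>1$, and that on the orthant this condition is sharp.

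We know of no earlier analysis of this algorithm's running time. Fernández et al. (2007) give another exact sampler for bounded boxes and report that it slows down under strong correlation. Bernard et al. (2010) and Péron and Budzynski (2026) study the limits of perfect sampling for spin glasses. Our picture resembles that of the mean-field Ising model (Levin et al., 2010), but here the Gibbs sampler itself is fast for every $c<1$. The transition belongs to the coupling alone.

Section 2 recalls the algorithm and states the two main theorems. Section 3 studies a single update, and Sections 4 and 5 treat the slow and fast phases. Section 6 extends the lower bound to other couplers and gives the repaired algorithm. Section 7 returns to the benchmark, and Section 8 concludes.

Throughout, $\varphi=\Phi'$. The positive constants $\varepsilon$ and $C$ may change from line to line, but never depend on $d$, $\Delta$ or the block length.

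## 2 The Pure Algorithm

For (1), all conditional means lie in $[0,b]$, so only the first of the two update maps of BR (their Fig. 4) is used. Let $Z_1,Z_2,\ldots$ be independent $\mathcal N(0,1)$ variables. The map is

$$R(\mu)=\mu+Z(\mu),\qquad Z(\mu)=\text{the first }Z_k\text{ lying in }[-\mu,b-\mu].$$

A block has three phases.

**Phase 1: The Initial Rectangle**

An Independence sampler step places all paths in a rectangle $H$. The proposal $B$ has independent coordinates with density proportional to $e^{-(1-c)x}$ on $[0,b]$. With $\xi$ uniform on $[0,1]$, put

$$\Lambda=d-2\sum_iB_i+\frac{B^\top QB+2\log\xi}{1-c}.$$

If $\Lambda\ge0$, side $i$ of $H$ runs from $0$ to $\max\{B_i,\min(b,1+\sqrt\Lambda)\}$.

The eigenvalues of $Q$ lie in $[1-c,2]$. Hence

$$\sum_i(B_i-1)^2+\frac{2\log\xi}{1-c}\le\Lambda\le d+C|B|^2.$$

A Chernoff bound and the law of large numbers now give two facts.

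- **(H1)** With probability at least $1-e^{-\varepsilon d}$, every side starts at $0$ and has length at least $\min(b,\varepsilon\sqrt d)$.
- **(H2)** With probability tending to one, every side lies in $[0,C\sqrt d]$.

**Phase 2: The Bounding Paths**

There follow $m$ Gibbs sweeps. Number the univariate updates $n=1,2,\ldots$, and let $[l_n,u_n]$ be the bounds that update $n$ assigns to coordinate $n$ (mod $d$). For $-d<n\le0$ these are the sides of $H$.

Write $D=d-1$ and $p_{n,j}=P_{n,n-j}$, with matrix indices taken mod $d$. For independent copies $R_n$ of $R$,

$$s_n=c\sum_{j=1}^Dp_{n,j}\,l_{n-j},\qquad t_n=c\sum_{j=1}^Dp_{n,j}\,u_{n-j},\qquad l_n=\inf_{I_n}R_n,\qquad u_n=\sup_{I_n}R_n,\tag{3}$$

where $I_n=[s_n,t_n]$. Put $w_n=u_n-l_n$ and $\delta_n=t_n-s_n$. We regard (3) as defined for all $n\ge1$, and let $\mathcal F_n$ be generated by $H,R_1,\ldots,R_n$.

**Phase 3: The Attempt at Coalescence**

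One more sweep applies the Monotone Independence Coupler of BR. Given an interval of means with midpoint $\bar\mu$, it draws $Y$ with the law of $R(\bar\mu)$ and a uniform $\xi$. It then replaces $R(\mu)$ by $Y$ whenever $\xi\le\exp\{(\mu-\bar\mu)(Y-R(\mu))\}$. This preserves the marginal laws.

The block is *successful* if each of the $d$ updates is constant on its interval. When the first $i-1$ have been constant, the $i$-th interval has length

$$\delta^{(i)}=c\sum_{j>i}P_{ij}\,w_{(m-1)d+j}.$$

**Synthesis**

Let $\rho$ be the probability of success. A draw from $\pi$ costs $(m+1)/\rho$ sweeps on average.

**Theorem 1** *Consider the pure algorithm for the density (1).*

*(i) If $\sigma>1$, then $\rho\le(m+1)e^{-\varepsilon\Delta}$ for all large $d$ and all $m\ge0$. A draw therefore costs at least $e^{\varepsilon\Delta}$ sweeps on average, whatever $m$ is.*

*(ii) If $c\le1/2$, or if $b=\infty$ and $\sigma<1$, there is a constant $A$ such that $\rho\to1$ for $m=\lceil A\log d\rceil$.*

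*(iii) If $b=\infty$, then $\sigma-1$ has the sign of $c-c_*$. Here $c_*=\alpha^2=0.7054\ldots$, and $\alpha=0.8399\ldots$ is the positive root of $\alpha\varphi(\alpha)=(1-\alpha^2)\Phi(\alpha)$.*

The same number $\alpha$ occurs in the optimal stopping problem of Shepp (1969).

Since $v\le b^2/4$, every $c>1/2$ is slow on a sufficiently narrow box. So $1/2$ is exactly the largest value of $c$ that is safe for all $b$.

For $0<a<1$, let $\gamma(a)>0$ solve $a(e^\gamma-1)=\gamma$.

**Theorem 2** *In the equicorrelated case, under the assumptions of Theorem 1(ii), put*

$$m_d=\left\{\frac1{\gamma(\sigma)}+\frac{\mathbb I\{b=\infty\}}{2\gamma(c)}\right\}\log d.$$

*Suppose that $m/m_d\to x\in[0,\infty)$. Then $\rho\to0$ if $x<1$, and $\rho\to1$ if $x>1$.*

## 3 The Rejection Map

For a compact interval $I=[s,t]\subset[0,b]$, write

$$\delta=t-s,\qquad M^-(I)=\mathbb E\inf_IR,\qquad M^+(I)=\mathbb E\sup_IR,\qquad W(I)=M^+(I)-M^-(I).$$

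**Lemma 1** *The function $Z(\mu)$ is nonincreasing, so that*

$$s+Z(t)\le\inf_IR\le\sup_IR\le t+Z(s).\tag{4}$$

*Moreover,*

$$\int_s^t(2-v)-C\delta^2\le\mathbb E|R(t)-R(s)|\le W(I)\le\int_s^t(2-v),\tag{5}$$

*and $\mathbb E(\sup_IR-\inf_IR)^2\le C(\delta+\delta^2)$. Finally, $W(I)\ge v_0\delta$, where $v_0=\inf_{[0,b]}v>0$.*

*Proof:* If $s$ accepts a proposal before $t$ does, then $Z(s)>b-t\ge Z(t)$. If $t$ accepts first, then $Z(t)<-s\le Z(s)$. This proves monotonicity and (4).

Put $J=Z(s)-Z(t)\ge0$, so that $\mathbb EJ=\int_s^t(1-v)$. By (4) the oscillation of $R$ on $I$ is at most $\delta+J$, which gives the upper bound in (5).

Each acceptance interval has probability at least $\Phi(b)-1/2$. The event $J>0$ requires the first proposal in their union to fall in their symmetric difference, which has length at most $2\delta$. Thus $\mathbb P(J>0)\le C\delta$. On that event, one of $Z(s),Z(t)$ is this proposal and the other is a fresh draw with bounded second moment. As $z^2\varphi(z)$ is bounded, $\mathbb EJ^2\le C\delta$.

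The lower bound in (5) follows from

$$|R(t)-R(s)|=|\delta-J|\ge\delta+J-2\delta\,\mathbb I\{J>0\}.$$

Lastly, $W(I)\ge g(t)-g(s)$. The function $v$ is continuous and positive, and tends to 1 at infinity when $b=\infty$. □

Replacing the sums in (3) by their means gives the interval map

$$\mathcal M(I)=[cM^-(I),\,cM^+(I)].$$

It preserves inclusion, and it preserves the property of containing $\mu_*$. It is continuous, since moving an endpoint by $h$ changes $M^\pm$ by at most $2h$.

By (5), $\sigma$ is the factor by which $\mathcal M$ stretches short intervals at $\mu_*$. A long interval could still be fixed when $\sigma<1$. The next result rules this out in the cases we need.

**Proposition 1** *Under the assumptions of Theorem 1(ii), the only compact interval $I\ni\mu_*$ with $\mathcal M(I)=I$ is $\{\mu_*\}$.*

*Proof:* In the Appendix, together with Theorem 1(iii).

**Lemma 2** *Let $\rho'$ be the conditional probability of success given Phases 1 and 2. Then*

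$$1-C\sum_{j=1}^dw_{(m-1)d+j}\le\rho'\le\exp\Big\{-\varepsilon\sum_{i=1}^d\min(1,\delta^{(i)})\Big\}.$$

*Proof:* In the Appendix.

We also need the sums in (3) to stay near their means. Fix $\eta>0$ and a finite list of sequences $Y_n=f(R_n)$, each with an exponential moment. Set $Y_n=\mathbb EY_1$ for $n\le0$. Let $\mathcal E$ be the event that

$$\Big|\sum_{j=k}^{k'}p_{n,j}(Y_{n-j}-\mathbb EY_1)\Big|\le\eta$$

for all the sequences, all $1\le n\le(m+1)d$ and all $1\le k\le k'\le D$.

The weights are at most $1/\Delta$ and sum to at most 1. A Chernoff bound with parameter $\varepsilon\Delta$ shows that each inequality fails with probability at most $2e^{-\varepsilon\Delta}$. There are at most $C(m+1)d^3$ inequalities, and $\Delta/\log d\to\infty$. Hence, for large $d$,

$$\mathbb P(\mathcal E^c)\le(m+1)e^{-\varepsilon\Delta}.\tag{6}$$

## 4 The Slow Phase

*Proof of Theorem 1(i):* Take $s=\mu_*-h$ and $t=\mu_*+h$, and put

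$$\bar u_n=\max\{R_n(s),R_n(t)\},\qquad\bar l_n=\min\{R_n(s),R_n(t)\}.$$

Their means satisfy

$$c(\mathbb E\bar u+\mathbb E\bar l)=c\{g(s)+g(t)\}=2\mu_*+O(h^2),\qquad c(\mathbb E\bar u-\mathbb E\bar l)=2\sigma h+O(h^2),$$

the second by (5). Since $\sigma>1$, we may fix $h$ and then $\eta>0$ so that

$$c(\mathbb E\bar u-\eta)\ge t,\qquad c(\mathbb E\bar l+\eta)\le s,\qquad\mathbb E\bar u-\mathbb E\bar l\ge8\eta.$$

Use these two sequences to define $\mathcal E$, and work on $\mathcal E$ and the event in (H1).

We claim that $l_n\le\bar l_n$ and $u_n\ge\bar u_n$ for all $n\le md$. For $n\le0$ this follows from (H1) when $d$ is large. If it holds before time $n$, then (3) gives $s_n\le c(\mathbb E\bar l+\eta)\le s$, and likewise $t_n\ge t$. So $I_n$ contains $s$ and $t$, and the claim holds at time $n$.

For $i\le\Delta/2$ we have $\sum_{j>i}P_{ij}\ge1/2$. Therefore

$$\delta^{(i)}\ge c\{\tfrac12(\mathbb E\bar u-\mathbb E\bar l)-2\eta\}\ge2c\eta,$$

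and Lemma 2 gives $\rho'\le e^{-\varepsilon\Delta}$. Adding the exceptional probabilities in (H1) and (6), and using $\Delta\le d$, completes the proof. □

## 5 The Fast Phase

*Proof of Theorem 1(ii):* Note that $\sigma<1$ in both cases. Let $m=O(\log d)$, so that $\mathbb P(\mathcal E)\to1$ for any fixed list of sequences.

For $0<a<1$, choose $\theta_a\in(0,1)$ such that

$$a\sum_{j=1}^Dp_{n,j}\theta_a^{-j}\le1\quad\text{for all }n.\tag{7}$$

In general we take $\theta_a=a^{1/D}$. In the equicorrelated case we take the value giving equality, for which $\theta_a^D\to e^{-\gamma(a)}$.

**Step 1: Descent to a bounded interval.** If $b<\infty$, put $n_1=0$ and $T=b$.

If $b=\infty$, then $Z_1\le Z(\mu)\le Z(0)$ for all $\mu\ge0$. So $\zeta=Z(0)+\max(-Z_1,0)$ bounds both $Z(\mu)$ and $Z(s)-Z(t)$, and $\mathbb E\zeta<3/2$. Include the copies $\zeta_n$ in the list defining $\mathcal E$, with $\eta\le1/2$.

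By (4), $u_n\le t_n+\zeta_n$. Writing $t_n=u_n$ for $n\le0$, on $\mathcal E$ we get

$$t_n\le c\sum_jp_{n,j}t_{n-j}+2c.$$

Put $\kappa=c/(1-c)$. On the event in (H2), induction and (7) give

$$t_n\le2\kappa+C\sqrt d\,\theta_c^n.\tag{8}$$

Fix $A_0\ge1$, and let $n_1$ be the largest integer with $\sqrt d\,\theta_c^{n_1}\ge A_0$. Put $T=2\kappa+CA_0$.

In both cases, $I_n\subset[0,T]$ for $n_1<n\le(m+1)d$ with probability tending to one. Also $\mathcal M([0,T])\subset[0,T]$. This is clear for finite $b$, and for $b=\infty$ it follows from $M^+([0,T])\le T+\mathbb EZ(0)\le T+1$.

**Step 2: Approach to $\mu_*$.** Fix $0<a_-<\sigma<a_+<1$. By (5), $\mu_*$ has a compact neighbourhood $K\subset[0,T]$ such that

$$a_-\delta\le cW(I)\le a_+\delta\quad\text{for all }I\subset K.\tag{9}$$

The iterates of $[0,T]$ under $\mathcal M$ decrease to a fixed interval containing $\mu_*$. By Proposition 1 this is $\{\mu_*\}$.

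Put $J_0=[0,T]$, and let $J_{i+1}$ be the closed $\eta$-neighbourhood of $\mathcal M(J_i)$ in $[0,b]$. By continuity, we can fix $k\ge1$ and then $\eta$ so that $J_k\subset K$. Add the infima and suprema of $R_n$ over $J_0,\ldots,J_{k-1}$ to the list defining $\mathcal E$. They have exponential moments by (4).

On $\mathcal E$ and within its time range, (3) shows the following. If $I_n\subset J_i$ for all $n>n_1+iD$, then $I_n\subset J_{i+1}$ for all $n>n_1+(i+1)D$.

Put $n_2=n_1+kD$. Let $\tau$ be the first $n>n_1$ at which either $I_n\not\subset[0,T]$, or $n>n_2$ and $I_n\not\subset K$. Then $\{\tau>n\}\in\mathcal F_{n-1}$, and we have shown that $\mathbb P(\tau\le(m+1)d)\to0$.

**Step 3: Contraction.** For $n>n_1$ put $e_n=\mathbb E[w_n;\tau>n]$, which is at most $2T$ by (5). For $n>n_2$, (9) gives $e_n\le a_+\sum_jp_{n,j}e_{n-j}$. By (7),

$$e_n\le2T\theta_{a_+}^{n-n_2},\qquad n>n_1.\tag{10}$$

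When $(m-1)d\ge n_2$, Lemma 2 now yields

$$1-\rho\le o(1)+Cd\,\theta_{a_+}^{(m-1)d-n_2}.\tag{11}$$

Since $n_2=O(d\log d)$, this tends to zero for $m=\lceil A\log d\rceil$ with $A$ large. □

*Proof of Theorem 2:* In the Appendix.

## 6 Extensions

### 6.1 Other couplers

Section 4 used only the marginal laws of $R$ and the size of $\mathbb E|R(t)-R(s)|$. The upper bound of Lemma 2 uses only marginal laws. So Theorem 1(i) remains true when Phase 2 uses independent copies of any random map $F$ with the correct marginals and

$$c\,\limsup_{h\downarrow0}\frac{\mathbb E|F(\mu_*+h)-F(\mu_*-h)|}{2h}>1.$$

It also remains true for any other coupler in Phase 3. For a monotone $F$ the limit equals $v(\mu_*)\le1$, so the obstruction never arises.

### 6.2 A monotone pure algorithm

BR adopt the map $R$ because they regard a monotone map as unavailable without $\Phi$. One can in fact be built from the Poisson race of Maddison et al. (2014) and Li and El Gamal (2018). Its disagreement bound appears in Angel and Spinka (2019), and a related ordering property in Oberst and Sontag (2019). We claim only its application here.

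Let $p(\mu,y)$ be $e^{-(y-\mu)^2/2}$ on the truncation interval and zero elsewhere. Take a unit-rate Poisson process of points $(y,h)$ in $\mathbb R\times(0,\infty)$. Let $F(\mu)$ be the $y$-coordinate of the point with the least *score* $h/p(\mu,y)$, breaking ties towards larger $y$. Then $F(\mu)$ has density $f_\mu\propto p(\mu,\cdot)$.

The map is monotone. Indeed, if $y_1>y_2$, then $p(\mu,y_1)/p(\mu,y_2)$ increases in $\mu$, so a point at $y_1$ that beats one at $y_2$ continues to do so for larger $\mu$. This argument applies to any family with monotone likelihood ratio.

Integrating over the position of a common winner gives

$$\mathbb P(F(s)=F(t))=\int\frac{dy}{\int\max\{f_s(z)/f_s(y),\,f_t(z)/f_t(y)\}\,dz}\ge\frac{\int\min(f_s,f_t)}{\int\max(f_s,f_t)}.$$

Also $\int|\partial_\mu f_\mu|\le\sqrt v\le1$. Consequently, for $s\le t$,

$$\mathbb P(F(s)\ne F(t))\le t-s,\qquad\mathbb E\{F(t)-F(s)\}\le t-s.\tag{12}$$

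To evaluate $F(\mu)$, take a rejection envelope $q\ge p(\mu,\cdot)$. Generate the points in increasing order of the *level* $h/q(y)$. The levels form a Poisson process of rate $\int q$, and the positions are independent draws from $q/\int q$. Stop when the level passes the best score so far, since no later point can win.

For a further value of $\mu$, enter the stored points in the race and discard new candidates that fall in the region already explored. Outside that region the process is still Poisson.

The winning score has mean $1/\int p$, so an evaluation generates on average at most $1+2\int q/\int p$ candidates. The envelopes in the Appendix of BR have elementary integrals and satisfy $\int q/\int p\le4$. An update needs three evaluations, for the two extreme paths and the path supplying the output. Its expected cost is thus bounded, and $\Phi$ is never used.

**Theorem 3** *Let $Q$ be any positive definite matrix with unit diagonal, nonpositive off-diagonal entries and least eigenvalue $\lambda$, and let the truncation region be any rectangle. Use independent copies of $F$ for all Gibbs updates. Starting from a rectangle with sides at most $w$, the probability that not all paths have merged after $m\ge1$ sweeps is at most $2dw\lambda^{-1}e^{-\lambda m/2}$.*

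*Proof:* The sweep is monotone, so it suffices to follow the two extreme paths. The matrix $G=I-Q$ is nonnegative and symmetric, hence has norm $1-\lambda$. Put $a=1-\lambda/2$ and $\mathbf z=\sum_{j\ge0}(G/a)^j\mathbf 1$. Then $\mathbf z\ge\mathbf 1$, $G\mathbf z\le a\mathbf z$ and $\sum_iz_i\le2d/\lambda$.

Induction over the updates, using the second part of (12), shows that at update $i$ of sweep $k$ the interval of means has expected length at most $wa^kz_i$, and so has the new side. Now sum the first part of (12) over sweep $m$. □

The contraction used here is the familiar one for monotone couplings of truncated normals; compare Gerencsér and Ottolini (2020).

For (1) we have $\lambda=1-c$. By (H2), Phase 1 followed by $O(\log d)$ such sweeps succeeds with probability tending to one, for every $c<1$. Phase 3 is no longer needed.

## 7 Comparison with Simulation Results

The benchmark of BR has $b=10$ and $c=0.2,0.5,0.8$. Evaluating (2) gives the values of $\sigma$ in Table 1. The first two rows fall under Theorem 2 and the third under Theorem 1(i).

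**Table 1:** Sweeps per block reported by BR for the pure algorithm, with $m_d$ in parentheses.

| $c$ | $\sigma$ | $d=10$ | $d=25$ | $d=75$ | $d=100$ |
|---|---|---|---|---|---|
| 0.2 | 0.32 | 1 (1.2) | 2 (1.6) | 3 (2.2) | 3 (2.3) |
| 0.5 | 0.76 | 3 (4.3) | 5 (6.0) | 7 (8.1) | 8 (8.6) |
| 0.8 | 1.08 | 11 | 17 | 50 | 200 |

BR tuned their block lengths for speed, whereas $m_d$ is a leading-order asymptotic, so the comparison is only indicative. Nevertheless the first two rows agree closely. The anomalous third row is the one with $\sigma>1$, where the cost is exponential in $d$.

## 8 Conclusions

For the densities (1) on the orthant, the pure algorithm passes from logarithmic to exponential cost in $\Delta$ at $c_*=0.7054\ldots$. The cause is the downward jumps of its rejection map. Avoiding the normal cdf need not carry this cost, as Theorem 3 shows.

We have not treated the critical point $c=c_*$, matrices $P$ of bounded degree, or finite $b$ with $c>1/2$ and $\sigma\le1$. In the last case, if $\sigma<1$, Section 5 applies whenever the conclusion of Proposition 1 holds.

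## APPENDIX

**Proof of Theorem 1(iii) and Proposition 1:**

If $c\le1/2$, a fixed interval of length $\delta>0$ would satisfy $\delta=cW(I)\le c\int_I(2-v)<\delta$, which is impossible.

Now let $b=\infty$ and $r=\varphi/\Phi$. Then $g(\mu)=\mu+r(\mu)$, $r'=-rg$ and $v=1-rg$. The fixed point satisfies $r(\mu_*)=(1-c)g(\mu_*)$, or equivalently $\mu_*=\kappa r(\mu_*)$ with $\kappa=c/(1-c)$. Substituting in (2),

$$1-\sigma=(1-c)\{1-\mu_*g(\mu_*)\}.\tag{13}$$

Both $c\mapsto\mu_*$ and $\mu\mapsto\mu g(\mu)$ are strictly increasing. The equation $\mu g(\mu)=1$ is the one defining $\alpha$, and $\mu_*=\alpha$ when $c=\alpha/g(\alpha)=\alpha^2$. This proves Theorem 1(iii).

Assume $\sigma<1$, and let $I=[s,t]\ni\mu_*$ be fixed by $\mathcal M$. By (4) and $R\ge0$,

$$M^+(I)\le t+r(s),\qquad M^-(I)\ge\mathbb E\{s+Z(t)\}^+=\frac{s\Phi(s)+\varphi(s)}{\Phi(t)}.$$

The first inequality gives $t\le y(s):=\kappa r(s)$. The second then gives $s>0$ and $\Psi(s)\le0$, where

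$$\Psi(s)=c\{\Phi(s)+\varphi(s)/s\}-\Phi(y(s)).$$

We have $y(\mu_*)=\mu_*$, $\Psi(\mu_*)=0$ and

$$\Psi'(s)=\frac{\kappa\varphi(s)}{s^2}\left\{\varphi(y(s))\,g(s)\,\frac{s^2}{\Phi(s)}-(1-c)\right\}.$$

The three factors inside the braces increase on $(0,\infty)$. For the first, $y$ is positive and decreasing. For the last, $sr(s)\le2s\varphi(s)<2$.

At $s=\mu_*$ the braces equal $(1-c)\{\mu_*^2g(\mu_*)^2-1\}$, which is negative by (13). Hence $\Psi'<0$ and $\Psi>0$ on $(0,\mu_*)$. It follows that $s=\mu_*$, and then $t\le y(\mu_*)=\mu_*$. □

**Proof of Lemma 2:**

Consider one update on $[s,t]$. Every $\mu$ accepts $Y$ if $\xi\le\exp\{-\tfrac\delta2\sup_\mu|Y-R(\mu)|\}$. By Lemma 1,

$$\sup_\mu|Y-R(\mu)|\le|Y-\bar\mu|+\delta+|Z(s)|+|Z(t)|,$$

and this has bounded mean for $\delta\le1$. So the update fails with probability at most $C\delta$, a bound which is trivial for $\delta>1$. Since $\sum_i\delta^{(i)}\le\sum_jw_{(m-1)d+j}$, the first inequality follows.

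For the second, put $S_x(\mu)=\mathbb P(R(\mu)>x)$. An update is constant with probability at most $1-\{S_x(t)-S_x(s)\}$, for any $x$. The derivative $S_x'(\mu)$ is the covariance of $R(\mu)$ and $\mathbb I\{R(\mu)>x\}$, so it is positive for $0<x<b$.

If $b<\infty$, take $x=b/2$. Then $S_x'\ge\varepsilon$ on $[0,b]$ by compactness. If $b=\infty$, take $x=s+1$. For $s\le\mu\le s+1$,

$$S_x'(\mu)=\frac{\Phi(\mu-x)}{\Phi(\mu)}\{r(\mu-x)-r(\mu)\}\ge\Phi(-1)\min_{-1\le z\le0}\{r(z)-r(z+1)\}>0.$$

In both cases $S_x(t)-S_x(s)\ge\varepsilon\min(1,\delta)$. Multiply the resulting conditional bounds over the $d$ updates. □

**Proof of Theorem 2:**

We use the notation of Section 5, and write "w.h.p." for "with probability tending to one". Both $n_1/D$ and $n_2/D$ equal

$$\frac{\mathbb I\{b=\infty\}}{2\gamma(c)}\log d+o(\log d).$$

If $x>1$, choose $a_+$ close to $\sigma$. Then (11) gives $\rho\to1$.

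Let $x<1$, and put

$$V_n=\sum_{j=0}^{D-1}(1-j/D)\,w_{n-j}.$$

Then $\sum_i\delta^{(i)}=cV_{md}$ and $\delta^{(i)}\le t_{md+1}$. By Lemma 2 it suffices to show that

$$V_{md}/(1+t_{md+1})\to\infty\quad\text{in probability}.\tag{14}$$

For $0<a<1$ define

$$\beta_j=\frac aD\sum_{i=1}^{D-j}\theta_a^{-i},\qquad V_n^a=\sum_{j=0}^{D-1}\beta_jw_{n-j}.$$

We have $\beta_0=1$, $\beta_D=0$ and $\theta_a\beta_j=a/D+\beta_{j+1}$. Also $a(1-j/D)\le\beta_j\le1-j/D$. Therefore

$$aV_n\le V_n^a\le V_n,\qquad V_n^a=\theta_aV_{n-1}^a+w_n-\frac ac\delta_n.\tag{15}$$

*Times up to $n_1$.* If $b<\infty$, then $n_1=0$ and $V_0\ge\varepsilon d$ w.h.p. by (H1).

If $b=\infty$, then w.h.p. $V_0\ge\varepsilon d^{3/2}$. Also $w_n\ge R_n(t_n)-R_n(s_n)\ge\delta_n-\zeta_n$. On $\mathcal E$, any $D$ consecutive $\zeta_n$ sum to at most $2D$. So (15) with $a=c$ gives

$$V_n\ge\varepsilon d^{3/2}\theta_c^n-Cd,$$

with constants independent of $A_0$. Choose $A_0$ large enough that this is at least $d$ for $n\le n_1$.

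In both cases (14) holds when $md\le n_1$, using (8) if $b=\infty$. When $md>n_1$ we have $t_{md+1}\le T$ w.h.p., and it remains to prove $V_{md}\to\infty$.

*Later times.* Suppose that $\mathbb E[w_k\mid\mathcal F_{k-1}]\ge(a/c)\delta_k$ on $\{\tau>k\}$ for $n'<k\le n$. Then (15) gives, on $\{\tau>n\}$,

$$\theta_a^{-(n-n')}V_n^a\ge V_{n'}^a+L_n,\qquad L_n=\sum_{k=n'+1}^n\theta_a^{-(k-n')}\{w_k-\mathbb E[w_k\mid\mathcal F_{k-1}]\}\,\mathbb I\{\tau>k\}.\tag{16}$$

This is a sum of martingale differences, so by Lemma 1

$$\mathbb EL_n^2\le C\sum_{k=n'+1}^n\theta_a^{-2(k-n')}\,\mathbb E[\delta_k;\tau>k].$$

First take $n'=n_1$, $a=cv_0$ and $n=\min(md,n_2)$. The hypothesis holds by Lemma 1, and $\mathbb EL_n^2=O(d)$. Chebyshev's inequality and (15) give $V_n\ge\varepsilon d$ w.h.p. This settles the case $md\le n_2$.

Otherwise take $n'=n_2$, $a=a_-$ and $n=md$. The hypothesis holds by (9). As $x<1$, there is $\nu>0$, depending only on $x$, such that $(n-n_2)/D\le(1-2\nu)\log d/\gamma(\sigma)$ for large $d$. Choose $a_\pm$ so close to $\sigma$ that

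$$\theta_{a_-}^{n-n_2}\ge d^{-1+\nu},\qquad(\theta_{a_+}/\theta_{a_-}^2)^{n-n_2}\le d^{1-\nu}.$$

By (10), $\mathbb E[\delta_k;\tau>k]\le C\theta_{a_+}^{k-n_2}$ for $k>n_2$. Since $\theta_{a_+}>\theta_{a_-}^2$, we obtain

$$\mathbb EL_n^2\le Cd^{2-\nu}\log d=o(d^2).$$

Now (16) and $V_{n_2}\ge\varepsilon d$ give $V_{md}\ge\varepsilon d^\nu$ w.h.p. This proves (14). □
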